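# Sharp Discretization Error Bounds for Tikhonov Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

For every ill-posed linear problem we determine, up to absolute constants and in every continuous seminorm, the largest change of the Tikhonov solution that errors of given size in $A^*A$ and $A^*g$ can cause. No relation between the errors and the regularization parameter is assumed. The result answers two questions of Caponnetto, Carmeli, De Vito, Rosasco and Toigo, gives necessary and sufficient conditions for convergence, and extends to the Landweber and iterated Tikhonov methods.

## 1. Introduction

This paper determines how far the Tikhonov solution of a linear inverse problem can move when the problem is discretized.

Let $A:\mathcal H\to\mathcal K$ and $B:\mathcal H\to\mathcal Z$ be bounded operators between Hilbert spaces, and suppose that the equation $Af=g$ is replaced by $Bf=h$. For $\lambda>0$ the two regularized solutions are

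$$f_0^\lambda=(A^*A+\lambda)^{-1}A^*g,\qquad f^\lambda=(B^*B+\lambda)^{-1}B^*h .$$

Caponnetto et al. (2004) compare the two problems through the conditions

$$\|h\|\le M,\qquad \|B^*h-A^*g\|\le\delta_1,\qquad \|B^*B-A^*A\|\le\delta_2 . \tag{1}$$

Their main result states that, for $a\in[0,1]$,

$$\|(A^*A)^a(f^\lambda-f_0^\lambda)\|\le \frac{a^a(1-a)^{1-a}}{\lambda^{1-a}}\Big(\delta_1+\frac{M\delta_2}{2\sqrt\lambda}\Big). \tag{2}$$

In their Remark 7 they ask whether this bound is tight for $a=0$, and whether it improves when $B$ has finite rank. Better upper bounds have since been found, mostly in learning theory (Smale and Zhou, 2007; Caponnetto and De Vito, 2007; Hsu et al., 2014; Blanchard and Mücke, 2018). To our knowledge, the actual size of the error for a given problem has not been determined.

We study the set of all possible errors. Its closed absolutely convex hull turns out to be, up to absolute constants, an explicit ellipsoid cut by a single slab. This gives matching upper and lower bounds for each ill-posed problem, in all seminorms at once and for all $\lambda,\delta_1,\delta_2$. It also covers the relative noise levels used in the later literature.

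For example, let the singular values of $A$ be of exact polynomial order, $M\ge2\|g\|$, $a\le\frac12$, and $\lambda+\delta_2$ small. Then the supremum over (1) satisfies

$$\sup\|(A^*A)^a(f^\lambda-f_0^\lambda)\|\asymp(\lambda+\delta_2)^a\min\Big\{\frac{\delta_1+\delta_2\|f_0^{\lambda+\delta_2}\|}{\lambda},\frac M{\sqrt\lambda}\Big\}.$$

If $A^\dagger g$ exists and is nonzero, and $\delta_1=O(\delta_2)$, convergence in this norm therefore holds exactly when $\lambda\to0$ and $\delta_2^{1+a}/\lambda\to0$. The bound (2) requires $\delta_2/\lambda^{3/2-a}\to0$.

Section 2 contains the abstract theorem, its consequences and its extension to other filters. Section 3 shows that finite rank models give no improvement and discusses sampling. The Appendix proves a lemma on functions of operators.

## 2. Main results

In this section we describe exactly the set of regularized solutions compatible with given noise levels, and then we compute its size.

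Hilbert spaces are separable, real or complex, and scalar products are linear in the first argument. We write $T_0=A^*A$, $\phi_0=A^*g$, $T=B^*B$, $\phi=B^*h$, and $(w\otimes w)f=\langle f,w\rangle w$. We often use that, for a positive invertible operator $G$,

$$w\otimes w\le G\iff\langle G^{-1}w,w\rangle\le1 .$$

We call $A$ *ill-posed* if $0$ lies in the essential spectrum of $T_0$, that is, if there are unit vectors $e_k$ tending weakly to zero with $T_0e_k\to0$. This is the case when the range of $A$ is not closed, and when $A$ is compact and $\dim\mathcal H=\infty$.

We fix $A$, $g$ and positive numbers $\lambda,\delta_1,\delta_2,M$ with $M\ge\|g\|$.

**Definition 1** *A weight is a bounded self-adjoint operator $W$ that commutes with $T_0$ and satisfies $0\le\delta_2(W-I)\le T_0/2$. Given a weight, put $\|f\|_\pm=\|W^{\pm1/2}f\|$, and let $\mathcal U_\delta$ consist of the triples $(\mathcal Z,h,B)$ such that*

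$$\|h\|\le M,\qquad\|\phi-\phi_0\|_-\le\delta_1,\qquad-\delta_2W\le T-T_0\le\delta_2W .$$

*We denote by $\mathcal F$ the set of the corresponding solutions $f^\lambda$, and by $\mathcal D$ the closed absolutely convex hull of $\mathcal F-f_0^\lambda$.*

The choice $W=I$ gives (1). Other weights appear in Section 3.2. Note that $f_0^\lambda\in\mathcal F$.

A bounded self-adjoint $T$ and a vector $\phi$ come from a triple with $\|h\|\le M$ if and only if

$$\phi\otimes\phi\le M^2T. \tag{3}$$

Necessity is the Cauchy–Schwarz inequality. Conversely, take $B=T^{1/2}$ and $\mathcal Z=\overline{\operatorname{Im}B}$. By (3) the functional $Bf\mapsto\langle f,\phi\rangle$ has norm at most $M$, and $h$ is its Riesz representative.

We set

$$\mu=\lambda+\delta_2,\qquad S=T_0+\delta_2W,\qquad R=(S+\lambda)^{-1},\qquad\|\phi\|_*=\|S^{-1/2}\phi\|,$$

and we call a pair of vectors $(\phi,w)$ *feasible* if

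$$\|\phi-\phi_0\|_-\le\delta_1,\qquad\|w\|_-^2\le2\delta_2,\qquad w\otimes w+M^{-2}\phi\otimes\phi\le S. \tag{4}$$

The first result says that only rank one perturbations of $S$ matter.

**Proposition 2** *The set $\mathcal F$ consists exactly of the vectors*

$$f=R\phi+\frac{\langle R\phi,w\rangle}{\sigma}\,Rw,\qquad\sigma=1-\langle Rw,w\rangle, \tag{5}$$

*with $(\phi,w)$ feasible. For every feasible pair, $\lambda/(6\mu)\le\sigma\le1$.*

**Proof** Let $(\phi,w)$ be feasible. The definition of weight gives $3\delta_2W\le S+2\delta_2$, hence

$$w\otimes w\le2\delta_2W\le\tfrac23S+\tfrac43\delta_2 .$$

Combine this with $w\otimes w\le S$, using the coefficients $s=\lambda/(2\mu)$ and $1-s$. We get

$$w\otimes w\le(1-\tfrac s3)S+\tfrac43s\delta_2\le(1-\tfrac s3)(S+\lambda),$$

so $\sigma\ge s/3=\lambda/(6\mu)$. The operator $T=S-w\otimes w$ satisfies (3) and $-\delta_2W\le T-T_0\le\delta_2W$. Thus $f=(T+\lambda)^{-1}\phi$ belongs to $\mathcal F$. It solves $f=R\phi+\langle f,w\rangle Rw$, and taking the scalar product with $w$ gives (5).

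Conversely, let $f\in\mathcal F$ come from $(T,\phi)$, and put $F=S-T$, so that $0\le F\le2\delta_2W$. Let $w=Ff/\langle Ff,f\rangle^{1/2}$, with $w=0$ if $Ff=0$. The Cauchy–Schwarz inequality for $F$ gives $w\otimes w\le F$, so $(\phi,w)$ is feasible by (3). Moreover $(w\otimes w)f=Ff$, so $(S-w\otimes w+\lambda)f=\phi$. ■

To measure $\mathcal F$ we introduce

$$\bar f=R\phi_0,\qquad\kappa=\delta_2\|\bar f\|_+,\qquad\epsilon=\delta_1+\kappa,$$

$$m^2=M^2-\min\{\|\phi\|_*^2:\|\phi-\phi_0\|_-\le\delta_1\},\qquad\rho=\min\Big\{\frac\epsilon\lambda,\frac m{\sqrt\lambda}\Big\}.$$

Here $\epsilon$ is an effective noise level, and $m$ is the part of the bound $M$ that is not needed to produce the data. For $v=S^{-1}\phi_0$, expanding the square gives $\|g\|^2-\|\phi_0\|_*^2=\|g-Av\|^2+\delta_2\|v\|_+^2$. It follows that $\|\phi_0\|_*\le\|g\|$, that $m>0$, and that

$$M^2-\|g\|^2\le m^2\le M^2,\qquad\sqrt{\delta_2}\,\|S^{-1}\phi_0\|_+\le m. \tag{6}$$

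Finally, let $\Xi=\{\xi:\|\xi\|_-\le\epsilon,\ \|\xi\|_*\le m\}$ and

$$\mathcal E=\big\{u=R(\xi+\zeta):\ \xi\in\Xi,\ \ \|\zeta\|_-\le\delta_2\rho,\ \ |\langle u,\phi_0\rangle|\le m^2+\delta_1\rho\big\}.$$

This set is absolutely convex and weakly compact.

**Theorem 3** *There is an absolute constant $C$ such that $\mathcal D\subset C\mathcal E$ for every problem. If $A$ is ill-posed, or if $\delta_2\le\lambda$, then also $\mathcal E\subset C\mathcal D$. In these cases, for every continuous seminorm $N$ on $\mathcal H$,*

$$C^{-1}\sup_{u\in\mathcal E}N(u)\le\sup_{\mathcal U_\delta}N(f^\lambda-f_0^\lambda)\le C\sup_{u\in\mathcal E}N(u).$$

**Proof** The last assertion follows from the two inclusions, which we prove in five steps.

*Step 1: preliminary estimates.* The operators $W,S,R$ commute and $\delta_2W\le S$. Therefore

$$\sqrt{\delta_2}\,\|R\xi\|_+\le\sqrt{\delta_2}\,\|S^{-1}\xi\|_+\le\|\xi\|_*\le\|\xi\|_-/\sqrt{\delta_2}. \tag{7}$$

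With (6) this gives $\kappa\le m\sqrt{\delta_2}$.

Let $\Phi=\{\phi:\|\phi-\phi_0\|_-\le\delta_1,\ \|\phi\|_*\le M\}$. This set contains $\phi_0$ and the first component of every feasible pair, and $(\phi,0)$ is feasible for all $\phi\in\Phi$. Let $\hat\phi$ be the minimizer in the definition of $m$. Since it is the point of least $*$-norm in a convex set containing $\Phi$,

$$\|\phi-\hat\phi\|_*^2\le\|\phi\|_*^2-\|\hat\phi\|_*^2\le m^2\qquad(\phi\in\Phi).$$

Hence $\|\phi-\phi_0\|_*\le2m$ on $\Phi$. By (6) and (7), every $\phi\in\Phi$ satisfies

$$\phi-\phi_0\in2\Xi,\qquad\sqrt{\delta_2}\,\|S^{-1}\phi\|_+\le3m,\qquad\delta_2\|R\phi\|_+\le\min\{\epsilon,3m\sqrt{\delta_2}\}. \tag{8}$$

The midpoint $\psi=(\phi_0+\hat\phi)/2$ satisfies

$$\|\psi-\phi_0\|_-\le\delta_1/2,\qquad\|\psi-\phi_0\|_*\le m/2,\qquad\|\psi\|_*^2\le M^2-m^2/2. \tag{9}$$

Given $\xi\in\Xi$, split it into $\xi_1=(\delta_1/\epsilon)\xi$ and $\xi_2=(\kappa/\epsilon)\xi$. Then $|\langle R\xi_2,\phi_0\rangle|\le\kappa\|\bar f\|_+=\kappa^2/\delta_2\le m^2$. The vector $\xi'=SR\xi_1$ has $\|\xi'\|_-\le\delta_1$ and $\|\xi'\|_*\le m$. Thus, for every scalar $c$ of modulus one,

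$$M^2-m^2\le\|\phi_0+c\xi'\|_*^2\le M^2+2\operatorname{Re}\big(c\langle R\xi_1,\phi_0\rangle\big)+m^2 .$$

So $|\langle R\xi_1,\phi_0\rangle|\le m^2$, and we conclude that

$$|\langle R\xi,\phi_0\rangle|\le2m^2\quad(\xi\in\Xi),\qquad R\Xi\subset2\mathcal E. \tag{10}$$

*Step 2: the upper bound.* Write (5) as $f=R\phi+R\zeta$, with $\zeta=\tau w$ and $\tau=\langle R\phi,w\rangle/\sigma$. By (8) and (10), $R\phi-\bar f\in4\mathcal E$. We show that $R\zeta\in144\,\mathcal E$. Then $\mathcal F-\bar f\subset148\,\mathcal E$, and $\mathcal D\subset296\,\mathcal E$ because $f_0^\lambda\in\mathcal F$.

Proposition 2 and (8) give

$$\|\zeta\|_-\le\frac{\|w\|_-^2\|R\phi\|_+}{\sigma}\le\frac{12\mu}\lambda\min\{\epsilon,3m\sqrt{\delta_2}\}. \tag{11}$$

If $\delta_2\le\lambda$, then $\zeta\in72\,\Xi$ by (7), and (10) applies.

Let $\delta_2>\lambda$, and put $T=S-w\otimes w$. By (3),

$$\langle f,\phi\rangle=\langle f,(T+\lambda)f\rangle\ge M^{-2}|\langle f,\phi\rangle|^2,$$

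so $\langle f,\phi\rangle\le M^2$. On the other hand, $R=S^{-1}-\lambda RS^{-1}$ and (8) give

$$\langle R\phi,\phi\rangle\ge\|\phi\|_*^2-\delta_2\|S^{-1}\phi\|_+^2\ge M^2-10m^2 .$$

Subtracting, we obtain $\sigma|\tau|^2=\langle R\zeta,\phi\rangle\le10m^2$. Hence

$$\|\zeta\|_-^2\le20\,\delta_2m^2/\sigma\le240\,\delta_2^2m^2/\lambda .$$

Together with (11), this yields $\|\zeta\|_-\le24\,\delta_2\rho$. Finally, by (7),

$$|\langle R\zeta,\phi_0\rangle|\le\langle R\zeta,\phi\rangle+\delta_1\|R\zeta\|_+\le10m^2+24\,\delta_1\rho .$$

Thus $R\zeta\in24\,\mathcal E$.

*Step 3: the inclusion $R\Xi\subset10\,\mathcal D$.* Differences of elements of $\mathcal F$ lie in $2\mathcal D$, and $R\Phi\subset\mathcal F$. In particular, for every feasible pair,

$$\sigma^{-1}\langle R\phi,w\rangle Rw\in2\mathcal D. \tag{12}$$

Let $\xi=\xi_1+\xi_2\in\Xi$ as above. By (9) and the parallelogram law, one of the vectors $\psi\pm\xi_1/2$ lies in $\Phi$. Since $\psi\in\Phi$, we get $R\xi_1\in4\mathcal D$.

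Put $n=W\bar f/\|\bar f\|_+$, with $n=0$ if $\kappa=0$. If $\langle\cdot,\cdot\rangle_-$ is the scalar product of $\|\cdot\|_-$, then $\delta_2\langle\bar f,y\rangle=\kappa\langle n,y\rangle_-$ for all $y$. Let

$$Z=\{z:\|z\|_-\le1,\ \langle n,z\rangle_-=0\}.$$

Every vector in the unit ball of $\|\cdot\|_-$ has the form $cn+z$ with $|c|\le1$ and $z\in Z$.

If $\kappa=0$ then $\xi_2=0$, so assume $\kappa>0$. For $\|y\|_-\le1$ the pair $(\phi_0,\sqrt{\delta_2}\,y)$ is feasible, because $y\otimes y\le W$ and $\phi_0\otimes\phi_0\le M^2T_0$. Since $\sigma\le1$, (12) gives $\kappa\langle n,y\rangle_-Ry\in2\mathcal D$. The choices $y=n$ and $y=(n\pm z)/\sqrt2$ show that $\kappa Rn\in2\mathcal D$ and $\kappa RZ\subset4\mathcal D$. Hence $R\xi_2\in6\mathcal D$, and $R\Xi\subset10\,\mathcal D$.

If $\delta_2\le400\lambda$, then $\delta_2\rho\le400\min\{\epsilon,m\sqrt{\delta_2}\}$. By (7), $\mathcal E\subset401\,R\Xi$, and the proof is complete. From now on $\delta_2>400\lambda$ and $A$ is ill-posed.

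*Step 4: nearly singular perturbations.* Put $b=\min\{\delta_1,m\sqrt{\delta_2}\}$. We claim that, for a vector $y$ and a scalar $p$,

$$\|y\|_-\le\tfrac14,\quad|p|\le\tfrac14m\sqrt\lambda,\quad|p-\kappa\langle n,y\rangle_-|\le\tfrac b8\quad\Longrightarrow\quad\frac{p\,\delta_2}\lambda Ry\in6\mathcal D. \tag{13}$$

Define $\alpha>0$ and a scalar $\beta$ by

$$\alpha^2=1-\delta_2\|y\|_*^2-\frac\lambda{\delta_2},\qquad\delta_2\langle R\psi,y\rangle+\frac{\alpha\beta\delta_2}\mu=p .$$

By (7), $0.9\le\alpha\le1$, so $\mu/(\alpha\delta_2)\le4/3$. By (7) and (9), $\delta_2|\langle R(\psi-\phi_0),y\rangle|\le b/8$. Hence $|\beta|\le b/3$. With $e_k$ as in the definition of ill-posedness, let

$$\phi_k=\psi+\beta e_k,\qquad w_k=\sqrt{\delta_2}\,(y+\alpha e_k)\qquad(k\ge1).$$

The first two conditions in (4) hold by the triangle inequality.

Since $0\le W-I\le T_0/(2\delta_2)$, we have $(W-I)e_k\to0$. Therefore $S^{-1}e_k-e_k/\delta_2\to0$ and $Re_k-e_k/\mu\to0$. As $e_k$ tends weakly to zero,

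$$1-\|w_k\|_*^2\to\frac\lambda{\delta_2},\qquad\langle R\phi_k,w_k\rangle\to\frac p{\sqrt{\delta_2}},\qquad\|\phi_k\|_*^2\to\|\psi\|_*^2+\frac{|\beta|^2}{\delta_2}\le M^2-\frac{m^2}3 .$$

For large $k$, then, $\phi_k\in\Phi$ and $S-w_k\otimes w_k$ is positive and invertible. By the Sherman–Morrison formula, the third condition in (4) reads

$$\|\phi_k\|_*^2+\frac{|\langle S^{-1}\phi_k,w_k\rangle|^2}{1-\|w_k\|_*^2}\le M^2. \tag{14}$$

From $S^{-1}=R+\lambda RS^{-1}$, $\|R\|\le1/\delta_2$ and (8) we obtain

$$\limsup_k|\langle S^{-1}\phi_k,w_k\rangle|\le\frac{|p|}{\sqrt{\delta_2}}+3\sqrt2\,m\frac\lambda{\delta_2}\le\frac m2\sqrt{\frac\lambda{\delta_2}} .$$

The upper limit of the left side of (14) is thus at most $M^2-m^2/3+m^2/4<M^2$. So $(\phi_k,w_k)$ is feasible for large $k$. Moreover, for large $k$,

$$1-\langle Rw_k,w_k\rangle=1-\|w_k\|_*^2+\lambda\langle RS^{-1}w_k,w_k\rangle\le3\lambda/\delta_2 .$$

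By (12), $(\delta_2/\lambda)\langle R\phi_k,w_k\rangle Rw_k\in6\mathcal D$. These vectors converge weakly to $(p\,\delta_2/\lambda)Ry$, and $\mathcal D$ is weakly closed. This proves (13).

*Step 5: conclusion.* Note that $\lambda\rho\le\min\{\delta_1+\kappa,m\sqrt{\delta_2}\}\le\kappa+b$. Put $s=\min\{1,(\lambda\rho+b)/\kappa\}$, with $s=1$ if $\kappa=0$. Then $|\lambda\rho-\kappa s|\le b$. So (13) applies to $p=\lambda\rho/8$ and $y=(sn\pm z)/8$ for every $z\in Z$. Taking half the sum and half the difference, we get

$$\delta_2\rho\,sRn\in384\,\mathcal D,\qquad\delta_2\rho\,RZ\subset384\,\mathcal D. \tag{15}$$

Now let $u=R(\xi+\zeta)\in\mathcal E$, and write $\zeta=\delta_2\rho(cn+z)$ with $|c|\le1$ and $z\in Z$. By (10),

$$\rho\kappa|c|=|\langle R\zeta,\phi_0\rangle|\le3m^2+\delta_1\rho .$$

We claim that $|c|\le3s$. If $\lambda\rho=\epsilon$ or $b=m\sqrt{\delta_2}$, then $\lambda\rho+b\ge\kappa$ and $s=1$. Otherwise $m^2=\lambda\rho^2$ and $b=\delta_1$, so the last display gives $\kappa|c|\le3(\lambda\rho+b)$. In both cases the claim holds. By (15), $R\zeta\in1536\,\mathcal D$, and $R\xi\in10\,\mathcal D$ by Step 3. ■

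The closest earlier bounds that we know rest on the identity

$$f^\lambda-f_0^\lambda=(T+\lambda)^{-1}\big(\phi-\phi_0-(T-T_0)f_0^\lambda\big), \tag{16}$$

used by Smale and Zhou (2007). For $W=I$ it gives $\|f^\lambda-f_0^\lambda\|\le(\delta_1+\delta_2\|f_0^\lambda\|)/\lambda$, which already improves (2). Related decompositions with relative noise levels appear in Caponnetto and De Vito (2007), Hsu et al. (2014) and Blanchard and Mücke (2018). The minimax lower bounds in this literature concern classes of problems under random sampling. Sharp results for a fixed problem are known to first order, as condition numbers (Malyshev, 2003).

For general linear systems, exact descriptions of the solution set go back to Rigal and Gaches (1967), and Calafiore and El Ghaoui (2004) compute outer ellipsoids by semidefinite programming. The minimality of $w\otimes w$ used in Proposition 2 is a classical fact on positive extensions, due to Krein. Mehl et al. (2016) use it in structured perturbation theory.

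What Theorem 3 adds is a matching lower bound for each problem, in each direction, with no smallness assumption on the noise. To reach it, the upper bound given by (16) has to be sharpened in three ways, as the next remark explains.

**Remark 4** Let $W=I$. Then $\epsilon=\delta_1+\delta_2\|f_0^{\lambda+\delta_2}\|$. Put

$$e(t)=\frac{\min\{\epsilon,m\sqrt{t+\delta_2}\}+\delta_2\rho}{t+\lambda+\delta_2},\qquad\mathcal E'=\{u=e(T_0)x:\|x\|\le1,\ |\langle u,\phi_0\rangle|\le m^2+\delta_1\rho\}.$$

The spectral theorem gives $\mathcal E'\subset\mathcal E\subset3\mathcal E'$. This is the ellipsoid cut by a slab announced in the Introduction. Each of the following features can change the bound by an arbitrarily large factor.

1. The noise level involves $f_0^{\lambda+\delta_2}$ in place of $f_0^\lambda$. If $g\notin\operatorname{dom}A^\dagger$, $\delta_2$ is fixed and $\lambda\to0$, the first vector stays bounded and the second does not.
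2. The bound involves $m$ in place of $M$. If $g=Av$ and $M=\|g\|$, the inequality $\|\phi\|_*^2\ge2\operatorname{Re}\langle\phi,v\rangle-\langle Sv,v\rangle$ gives $m^2\le2\delta_1\|v\|+\delta_2\|v\|^2$.
3. The slab is needed. If $\phi_0\ne0$, $\delta_2$ is fixed and $\delta_1=\sqrt\lambda\to0$, then $m^2+\delta_1\rho$ stays bounded, while $\|e(T_0)\phi_0\|\ge\kappa\rho\to\infty$.

We now specialize to the norms in (2). Let $\omega_a=\sup_{\mathcal U_\delta}\|T_0^a(f^\lambda-f_0^\lambda)\|$.

**Corollary 5** *Assume either that $0\le a\le\frac12$ and $\lambda(W-I)\le T_0$, or that $\frac12<a\le1$, $W=I$ and $\delta_1\le m\sqrt\mu$. Then*

$$\omega_a\le C(\lambda+\delta_2)^a\min\Big\{\frac\epsilon\lambda,\frac m{\sqrt\lambda}\Big\} \tag{17}$$

*with an absolute constant $C$. If $A$ is ill-posed, the reverse inequality holds in each of the following cases:*

1. *$a=0$ and $\delta_1\le m\sqrt{\delta_2}$, with an absolute constant;*
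2. *$[\mu/q,q\mu]$ contains two points of the spectrum of $T_0$, with a constant depending only on $q$.*

**Proof** We have $R\le(T_0+\mu)^{-1}$ and $\mu W\le\frac32(T_0+\mu)$. Under either assumption, $\|T_0^aRW^{1/2}\|\le2\mu^{a-1}$. Hence, for $R(\xi+\zeta)\in\mathcal E$,

$$\|T_0^aR\zeta\|\le2\mu^a\rho,\qquad\|T_0^aR\xi\|\le2\mu^{a-1}\epsilon .$$

If $a\le\frac12$, we also have $\|T_0^aR\xi\|\le\|T_0^aRS^{1/2}\|\,m\le\mu^{a-1/2}m$. If $a>\frac12$, then $\epsilon\le2m\sqrt\mu$. In both cases $\|T_0^aR\xi\|\le4\mu^a\rho$, which proves (17).

In case 1, $\epsilon\le2m\sqrt{\delta_2}$, so $\epsilon e_k/2\in\Xi$. The vectors $(\epsilon/2+\delta_2\rho)Re_k$ tend weakly to zero, so they lie in $\mathcal E$ for large $k$. Their norms tend to $(\epsilon/2+\delta_2\rho)/\mu\ge\rho/2$.

In case 2, the spectral subspace of $[\mu/q,q\mu]$ contains a unit vector $x$ orthogonal to $\bar f$. Then $\lambda\rho x/\sqrt q\in\Xi$, so $u=(\lambda/\sqrt q+\delta_2)\rho Rx\in\mathcal E$. On that subspace $T_0\ge\mu/q$ and $S+\lambda\le3q\mu$. Therefore $\|T_0^au\|\ge\mu^a\rho/(3q^{5/2})$. ■

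**Remark 6** This settles the tightness of (2) for $a=0$. By dominated convergence, $\sqrt\lambda\,\|f_0^\mu\|\le\sqrt\lambda\,\|f_0^\lambda\|\to0$ as $\lambda\to0$. So for a fixed problem the term $M\delta_2/\lambda^{3/2}$ is never of the right order, and Theorem 3 gives the right one.

The bound (2) is attained, up to a constant, if the problem may depend on $\lambda$. Take an ill-posed $A$ with a singular value $\sqrt\lambda$, and let $g$ be a corresponding singular vector of norm $M/2$. For $\delta_2\le\lambda$ and $\delta_1\le M\sqrt{\delta_2}/2$ we have $\|f_0^\mu\|\ge M/(6\sqrt\lambda)$ and $\rho\ge\epsilon/(2\lambda)$, and case 1 applies.

We say that the spectrum is *regular* if there is $q$ such that the condition in case 2 holds for all small $\mu$. Singular values of exact order $j^{-s}$ have this property. Let $P$ be the projection onto $\overline{\operatorname{Im}A}$.

**Corollary 7** *Let $A$ be ill-posed, $W=I$, $M>\|g\|$ and $Pg\ne0$. Let $\delta=(\delta_1,\delta_2)\to0$ along a sequence, and let $\lambda=\lambda(\delta)$.*

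1. *Let $g\in\operatorname{dom}A^\dagger$, $\delta_1=O(\delta_2)$ and $a\in[0,1]$. If $a>0$, assume that the spectrum is regular. Then*
$$\sup_{\mathcal U_\delta}\|T_0^a(f^\lambda-A^\dagger g)\|\to0\iff\lambda\to0\ \text{ and }\ \frac{\delta_2^{1+a}}\lambda\to0 .$$
2. *If the spectrum is regular, then, with no further assumption on $g$ or $\delta$,*
$$\sup_{\mathcal U_\delta}\|Af^\lambda-Pg\|\to0\iff\lambda\to0\ \text{ and }\ \frac{\sqrt{\lambda+\delta_2}}\lambda\big(\delta_1+\delta_2\|f_0^{\lambda+\delta_2}\|\big)\to0 .$$

**Proof** Since $f_0^\lambda\in\mathcal F$, each supremum tends to zero if and only if both the error of $f_0^\lambda$ and $\omega_a$ do, with $a=\frac12$ in item 2. The error of $f_0^\lambda$ is positive, increases with $\lambda$, and vanishes as $\lambda\to0$. We may therefore assume $\lambda\to0$. By (6), $m$ stays between two positive constants.

In item 1, $\|f_0^\mu\|\to\|A^\dagger g\|>0$, so $\epsilon\asymp\delta_2$. Also $\delta_1\le m\sqrt{\delta_2}$ eventually. Corollary 5 gives $\omega_a\asymp\mu^a\min\{\delta_2/\lambda,\lambda^{-1/2}\}$. With $x=\delta_2^{1+a}/\lambda$ and $\delta_2\le1$, this quantity lies between $\min\{x,\sqrt x\}$ and $x+x^{1-a}\delta_2^{a^2}$. Both tend to zero exactly when $x$ does.

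In item 2, $\omega_{1/2}\asymp\min\{\sqrt\mu\,\epsilon/\lambda,\ m\sqrt{\mu/\lambda}\}$, and the second entry is at least $m$. ■

Sufficiency in item 1 can also be deduced from (16). Necessity relies on the lower bound of Theorem 3.

We turn to other regularization methods, for which upper bounds are given by Mathé and Pereverzev (2003) and Bauer et al. (2007). Consider the filters $r_\lambda(t)=(1-Q(t/\lambda))/t$, where $Q\in C^3[0,\infty)$ is convex and

$$Q(0)=1,\quad Q'(0)=-1,\quad Q''(0)\ge\tfrac12,\quad|Q^{(j)}(s)|\le K(1+s)^{-1-j}\quad(0\le j\le3). \tag{18}$$

A single constant $K$, independent of $k$, covers the following methods:

- iterated Tikhonov regularization, $Q(s)=(1+s/k)^{-k}$ with $k\ge1$;
- asymptotic regularization, $Q(s)=e^{-s}$;
- $k\ge4$ Landweber steps of size $1/(k\lambda)$, $Q(s)=(1-s/k)_+^k$, provided $\|T_0\|+\delta_2\le k\lambda$.

**Proposition 8** *There is $\Lambda\ge1$, depending only on $K$, with the following property. If $W=I$ and $M\ge2\Lambda\|g\|$, then Theorem 3 and Corollary 5 hold for $f^\lambda=r_\lambda(T)\phi$ and $f_0^\lambda=r_\lambda(T_0)\phi_0$, with the same set $\mathcal E$ and with constants that also depend on $K$.*

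**Proof** Let $\chi$ and $\Lambda$ be as in Lemma 11, and put $\chi_\lambda(t)=\lambda\chi(t/\lambda)$. Then

$$r_\lambda(T)=(\chi_\lambda(T)+\lambda)^{-1},\qquad t/\Lambda\le\chi_\lambda(t)\le\Lambda t .$$

By (3), the pair $(\chi_\lambda(T_0),\phi_0)$ comes from an exact problem whose datum has norm at most $\sqrt\Lambda\|g\|$. This problem is ill-posed if $A$ is.

Consider the image of the pairs arising from $\mathcal U_\delta$ under $(T,\phi)\mapsto(\chi_\lambda(T),\phi)$. By Lemma 11 and (3), it contains all the noisy pairs of the new problem with parameters $(\delta_1,\delta_2/\Lambda,M/\sqrt\Lambda)$. It is contained in the set of those with parameters $(\delta_1,\Lambda\delta_2,\sqrt\Lambda M)$.

Apply Theorem 3 to these two Tikhonov problems. In both, and in the original one, the a priori bound is at least twice the norm of the datum. By (6) the three values of $m$ are comparable with $M$. Since $\chi_\lambda(t)\asymp t$, the three values of $\epsilon$ and of $\rho$ are comparable. So are the three operators defining the ellipsoids of Remark 4, regarded as functions of $T_0$. The vector $\phi_0$ is unchanged, so the three sets $\mathcal E'$ agree up to factors depending only on $\Lambda$. ■

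## 3. Discretization

The perturbations built in the proof of Theorem 3 have infinite rank when $\dim\mathcal H=\infty$, whereas a discretized problem has $\dim\mathcal Z<\infty$. The next result answers the second question of Caponnetto et al. (2004): for compact $A$ this restriction changes nothing.

**Proposition 9** *If $A$ is compact, the Tikhonov solutions of the triples in $\mathcal U_\delta$ with $\dim\mathcal Z<\infty$ are dense in $\mathcal F$. Hence they give the same worst-case error in every continuous seminorm.*

**Proof** Let $(T,\phi)$ come from $\mathcal U_\delta$. By (3) the set of such pairs is convex. Moving slightly towards $(T_0,\phi_0)$, we may assume $\|\phi-\phi_0\|_-<\delta_1$.

The operators $T_0$ and $W-I$ are compact and commute. Let $P_j$ be the projection onto the first $j$ vectors of a common orthonormal eigenbasis. The pair $(P_jTP_j,P_j\phi)$ satisfies (3), and $\|P_j\phi-\phi_0\|_-\le\delta_1$ for large $j$. The operator $W^{-1/2}(P_jTP_j-T_0)W^{-1/2}$ is block diagonal, with norm at most $\max\{\delta_2,\|(I-P_j)T_0\|\}$. This equals $\delta_2$ for large $j$.

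Thus the pair comes from a triple in $\mathcal U_\delta$ with finite dimensional $\mathcal Z$. Since $P_jTP_j\to T$ strongly, $(P_jTP_j+\lambda)^{-1}P_j\phi\to(T+\lambda)^{-1}\phi$. ■

### 3.1 A priori approximation

We use the sampling scheme of Caponnetto et al. (2004); see also De Vito et al. (2006). Let $\mathcal H$ be real and infinite dimensional, let $X$ be a compact metric space with a finite measure $\nu$, and let $x\mapsto\gamma_x\in\mathcal H$ be weakly continuous. The operator $(Af)(x)=\langle f,\gamma_x\rangle$ from $\mathcal H$ to $L^2(X,\nu)$ is Hilbert–Schmidt. A finite sample with nodes $x_i$, weights $a_i>0$ and values $y_i$ defines a discrete problem with

$$T=\sum_ia_i\,\gamma_{x_i}\otimes\gamma_{x_i},\qquad\phi=\sum_ia_iy_i\gamma_{x_i},\qquad\|h\|^2=\sum_ia_iy_i^2 .$$

Even within this class, no bound smaller than that of Theorem 3 can hold for all kernels.

**Corollary 10** *Let $X$ be the closed unit ball of $\mathcal H$ with the weak topology, and let $\gamma_x=x$. For every $\nu$ and $g$, the Tikhonov solutions of the finite samples belonging to $\mathcal U_\delta$ are dense in $\mathcal F$.*

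**Proof** By Proposition 9 it suffices to realize every pair $(T,\phi)$ satisfying (3) with $T$ of finite rank. Write $T=\sum_ia_i\,x_i\otimes x_i$ with orthonormal $x_i$ and $a_i>0$. By (3), $\phi$ lies in the span of the $x_i$ and $\sum_i\langle\phi,x_i\rangle^2/a_i\le M^2$. Take $y_i=\langle\phi,x_i\rangle/a_i$. ■

As a second example, consider differentiation, where $(Af)(x)=\int_0^xf$ maps $H^1[0,1]$ into $L^2[0,1]$ and $0\ne g\in\operatorname{Im}A$. For $\ell$ equispaced nodes, Caponnetto et al. (2004) obtain $\delta_1$ and $\delta_2$ of order $1/\ell$. They deduce convergence in $H^1$ for $\lambda=\ell^{-b}$ with $0<b<\frac23$.

Here $A$ is an isomorphism onto a subspace of codimension one in $H^2$, so its singular values have order $j^{-2}$. By Corollary 7, these noise levels guarantee convergence in $H^1$ exactly for $0<b<1$, and convergence of the residual exactly for $0<b<\frac32$. For a particular kernel such as this one, an argument that uses more than the noise levels may do better.

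### 3.2 Stochastic approximation

For random samples one usually controls relative noise levels at some scale $\lambda_0>0$:

$$\|(T_0+\lambda_0)^{-1/2}(\phi-\phi_0)\|\le\theta_1,\qquad\|(T_0+\lambda_0)^{-1/2}(T-T_0)(T_0+\lambda_0)^{-1/2}\|\le\theta_2\le\tfrac12 .$$

Together with $\|h\|\le M$, this is Definition 1 with

$$W=I+T_0/\lambda_0,\qquad\delta_1=\theta_1\sqrt{\lambda_0},\qquad\delta_2=\theta_2\lambda_0 .$$

For ill-posed $A$, Theorem 3 therefore gives, up to absolute constants, the best bound that follows from this information. It does so for all $\lambda$ at once, including $\lambda$ far below $\lambda_0$.

At $\lambda=\lambda_0$ we have $\bar f=f_0^\lambda/(1+\theta_2)$. For a regular spectrum, small $\lambda$ and $a\le\frac12$, Corollary 5 becomes

$$\omega_a\asymp\lambda^{a-\frac12}\min\big\{\theta_1+\theta_2\|(T_0+\lambda)^{1/2}f_0^\lambda\|,\ m\big\}.$$

Since $\|(T_0+\lambda)^{1/2}f_0^\lambda\|\to\|Pg\|$ as $\lambda\to0$, the term $\theta_2\|Pg\|$ cannot be removed. The optimal learning rates of Caponnetto and De Vito (2007) and Blanchard and Mücke (2018) avoid it by estimating $\phi-Tf$ directly for a fixed $f$, which exploits the correlation between the two errors. Our lower bound shows that some such additional information is necessary. We do not claim new rates for random samples.

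## Appendix A. Functions of operators

We prove the lemma used in Proposition 8. The Fourier argument at the end is standard; see Aleksandrov and Peller (2016).

**Lemma 11** *Let $Q$ be convex and satisfy (18). Put $\chi(s)=s/(1-Q(s))-1$, with $\chi(0)=0$. Then $\chi$ is an increasing bijection of $[0,\infty)$, and there is $\Lambda=\Lambda(K)\ge1$ such that*

$$\Lambda^{-1}\|T-T'\|\le\|\chi(T)-\chi(T')\|\le\Lambda\|T-T'\|$$

*for all bounded positive operators $T,T'$.*

**Proof** The positive constants $c,C$ below depend only on $K$. The function $Q$ is convex and vanishes at infinity, so it is nonnegative and nonincreasing. By (18), $Q'\le-\frac12$ and $Q''\ge\frac14$ on $[0,1/(4K)]$. Hence

$$c\min\{s,1\}\le1-Q(s)\le\min\{s,1\},\qquad\chi'(s)=\frac{\int_0^suQ''(u)\,du}{(1-Q(s))^2}\ge c .$$

On $[0,1]$ write $\chi=1/r-1$, where $r(s)=-\int_0^1Q'(us)\,du$. There $r\ge c$ and $|r'|,|r''|\le K$, so $|\chi'|,|\chi''|\le C$. On $[1,\infty)$,

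$$\chi'-1=\frac{Q-Q^2+sQ'}{(1-Q)^2},$$

and by (18) this function and its derivative are bounded by $C/s$.

Thus $c\le\chi'\le C$, and $\chi'-1$ has norm at most $C$ in $H^1(0,\infty)$. The same holds for $\eta=\chi^{-1}$, because $\eta'-1=((1-\chi')/\chi')\circ\eta$ and $\eta''=-(\chi''/\chi'^3)\circ\eta$.

Let $F$ be $\chi$ or $\eta$. The even extension of $F'-1$ lies in $H^1(\mathbb R)$. By the Cauchy–Schwarz inequality it equals $\int v(\omega)e^{i\omega s}\,d\omega$ with $\|v\|_{L^1}\le C$. Therefore

$$F(s)=s+\int v(\omega)\frac{e^{i\omega s}-1}{i\omega}\,d\omega\qquad(s\ge0).$$

After complexifying if necessary, Duhamel's formula gives $\|e^{i\omega T}-e^{i\omega T'}\|\le|\omega|\,\|T-T'\|$. So $\|F(T)-F(T')\|\le(1+C)\|T-T'\|$. Applying this to $\chi$ and to $\eta$ gives the two inequalities. ■
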